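\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lin}{\ell_{\mathrm{in}}}
\newcommand{\lout}{\ell_{\mathrm{out}}}
\newcommand{\kw}[1]{\ \mathbf{#1}\ }
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\title{A Short Soundness Proof for Descent Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Fu, Chatterjee and Goharshady proved that a probabilistic while loop
terminates almost surely if its body does so from every valuation and the loop
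has a descent supermartingale map. Their proof rests on Hoeffding's inequality
for supermartingales. We prove the same theorem, under the same hypotheses,
from the inequality $e^u\le 1+u+u^2$ for $|u|\le1$ and a geometric series. The
proof uses a classical exponential potential to bound the expected number of
loop iterations directly. It needs no concentration inequality and no theorem
about martingales. We also give a short analysis of their counterexample to an
earlier modular rule.
\end{abstract}

\section{Introduction}

\paragraph{Modular termination proofs.}
A probabilistic program terminates \emph{almost surely} (a.s.) if it stops with
probability~$1$, however its non-determinism is resolved. For nested loops, one
would like to prove this from the inside out: assume that the loop body
terminates a.s., and check a local condition that limits the number of
iterations. Ferrer Fioriti and Hermanns~\cite{FH} proposed such a rule, known
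as the FHV-rule. Huang, Fu, Chatterjee and Goharshady~\cite{HFCG} refuted it
and supplied a sound replacement.

\paragraph{Descent supermartingales.}
The replacement asks for a \emph{descent supermartingale map} (DSM-map). This
is a function $\eta$ on configurations that has bounded jumps, loses at least
$\epsilon>0$ per step on average, and is at least $c$ whenever the loop body is
entered. The soundness of this rule is the main theorem of~\cite{HFCG}. The
difficulty is that $\eta$ has no lower bound inside the body. Its expectation
can therefore tend to $-\infty$ without any immediate contradiction. The proof
in~\cite{HFCG} overcomes this with concentration bounds.

\paragraph{Our contributions.}
\begin{enumerate}
\item We give a short, self-contained proof of the soundness theorem
(Section~\ref{sec:proof}). For a small $\lambda>0$, the positive quantity
$e^{\lambda(\eta-c)}$ shrinks in expectation by a fixed factor at each step
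before termination. So its sum along the run has finite expectation. Each
iteration contributes at least $1$ to that sum, and hence there are a.s.\
finitely many iterations.
\item We show that the same computation works when the strict decrease inside
the body is replaced by a weaker second-moment condition
(Proposition~\ref{prop:weak}).
\item We reprove the non-termination of the counterexample of~\cite{HFCG},
without path counting, Stirling's formula or infinite products
(Section~\ref{sec:counter}).
\end{enumerate}
Exponential potentials are not new. They underlie Hoeffding's inequality
itself~\cite{Hoeffding} and Hajek's drift analysis~\cite{Hajek}, and Wang et
al.~\cite{WangConc,WangAssert} used them for quantitative bounds on programs.
Our simplification is to count iterations with the potential, instead of
turning it into tail bounds and then relating those to iterations.

\section{Preliminaries}

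\paragraph{Programs.}
We use the model of~\cite{HFCG}. Programs have integer variables. They are
built from \textbf{skip} and assignments, which may sample from discrete
distributions, by sequential composition, while loops, and conditional,
probabilistic and non-deterministic branching. A \emph{configuration}
$s=(\ell,\nu)$ consists of a label (program counter) and a valuation of the
variables. One step executes one \textbf{skip}, assignment, test or branch.
Execution starts at the label $\lin$, and configurations with the terminal
label $\lout$ are absorbing.

\paragraph{Runs and histories.}
A \emph{scheduler} $\sigma$ resolves non-deterministic branches. It may
randomize and may depend on the whole past. A scheduler and an initial
valuation determine a random run $s_0,s_1,\dots$, whose probability and
expectation we denote by $\Prob$ and $\E$. A \emph{history} is a finite prefix
$h=(s_0,\dots,s_n)$ of positive probability. There are countably many
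histories, so conditioning on them is elementary.

\paragraph{Termination and invariants.}
The \emph{termination time} $T$ is the first $n$ for which $s_n$ has label
$\lout$, or $\infty$ if there is none. A program is \emph{a.s.\ terminating} if
$\Prob(T<\infty)=1$ for every initial valuation and every scheduler. An
\emph{invariant} is a set of configurations containing all reachable ones.

\section{Problem Statement}

Fix a loop $P=\mathbf{while}\ G\kw{do}P'\ \mathbf{od}$, whose body $P'$ may
contain further loops. An \emph{entry} is a configuration $(\lin,\nu)$ with
$\nu\models G$. Thus the number of iterations begun by the outer loop is
\[
N:=\#\{n\ge0 : s_n\text{ is an entry}\}.
\]

\begin{definition}[DSM-maps~\cite{HFCG}]\label{def:dsm}
A real-valued function $\eta$ on configurations is a \emph{DSM-map} for $P$ if
there are an invariant $I$ and reals $\epsilon>0$, $a\le b$ and $c$ with the
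following property. Take any non-terminal $s\in I$, and any choice of branch if
$s$ is non-deterministic. Let $s'$ be the random successor of $s$, and put
$\Delta:=\eta(s')-\eta(s)$. Then
\begin{itemize}
\item[(B)] $a\le\Delta\le b$ a.s.\ (bounded differences);
\item[(D)] $\E(\Delta)\le-\epsilon$ (strict decrease);
\item[(W)] $\eta(s)\ge c$ if $s$ is an entry (well-foundedness).
\end{itemize}
\end{definition}

Conditions (D1)--(D4) of~\cite{HFCG} give (B) and (D) for each of the four
types of label, and their condition (D5) is (W). The problem is to prove that
$P$ is a.s.\ terminating whenever $P'$ is a.s.\ terminating and $P$ has a
DSM-map. Nothing is assumed about the expected running time of $P'$ or about
the form of $\eta$.

\section{The Previous Proof}\label{sec:previous}

The argument of~\cite[Section~6 and Appendix~C]{HFCG} has four stages.
\begin{enumerate}
\item The shifted process $\eta(s_n)+n\epsilon$ is shown to be a
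supermartingale.
\item Hoeffding's inequality for supermartingales is invoked to bound
$\Prob(\eta(s_n)\ge c)$ for large $n$. The usual proof of that inequality
consists of Hoeffding's lemma, an induction on exponential moments, Markov's
inequality, and an optimization of the exponent.
\item The tails of the series formed by these bounds are shown to tend to zero.
\item The time $B_k$ of the $k$-th arrival at $\lin$ is introduced. The event
$\eta(s_{B_k})\ge c$ is split according to the value of $B_k$, and $k$ is sent
to infinity.
\end{enumerate}
One could instead quote the strong law of large numbers for martingales, but
that moves the difficulty into the quoted theorem. Of the steps listed above,
our proof keeps only an induction on exponential moments and a geometric sum.

\section{Our Proof}\label{sec:proof}

We need one fact from calculus:
\begin{equation}\label{eq:exp}
e^u\le 1+u+u^2\qquad\text{for }|u|\le1.
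\end{equation}
It holds because $\sum_{k\ge2}|u|^k/k!\le(e-2)u^2\le u^2$.

\begin{theorem}[Soundness of DSM-maps~\cite{HFCG}]\label{thm:main}
If the body $P'$ is a.s.\ terminating and the loop $P$ has a DSM-map $\eta$,
then $P$ is a.s.\ terminating.
\end{theorem}

\begin{proof}
Fix an initial valuation and a scheduler $\sigma$. Put
$d:=\max\{|a|,|b|,\epsilon\}$, $\delta:=\epsilon/(2d)$ and
$\lambda:=\delta/d$, and define
\[
V_n:=e^{\lambda(\eta(s_n)-c)}\ \text{ if }n<T,
\qquad V_n:=0\ \text{ if }n\ge T.
\]

\emph{Only finitely many iterations begin.}
Let $h=(s_0,\dots,s_n)$ be a history with $s_n$ non-terminal, and let
$U:=\lambda(\eta(s_{n+1})-\eta(s_n))$. Whatever the scheduler chooses, (B) gives
$|U|\le\delta\le\frac12$ and (D) gives
$\E(U\mid h)\le-\lambda\epsilon=-2\delta^2$. Since $V_{n+1}\le V_ne^U$,
inequality~\eqref{eq:exp} yields
\begin{equation}\label{eq:step}
\E(V_{n+1}\mid h)\ \le\ V_n\,\E(1+U+U^2\mid h)\ \le\ (1-\delta^2)\,V_n .
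\end{equation}
If $s_n$ is terminal, then $V_{n+1}=V_n=0$. Averaging over $h$ and using
induction, we get $\E(V_n)\le(1-\delta^2)^nV_0$. By (W), $V_n\ge1$ whenever
$s_n$ is an entry. Therefore
\[
\E(N)\ \le\ \sum_{n\ge0}\E(V_n)\ \le\ V_0/\delta^2\ <\ \infty,
\]
and so $N<\infty$ a.s.

\emph{Every iteration ends.}
After a history $h$ that ends in an entry, the run executes $P'$ under the
scheduler $g\mapsto\sigma(hg)$, so by hypothesis it returns to $\lin$ a.s. There
are countably many such $h$. Hence a.s.\ every entry is followed by another
visit to $\lin$.

The run starts at $\lin$, so these two facts show that it a.s.\ makes a visit
to $\lin$ that is not an entry. There the guard is false, and $P$ terminates.
\end{proof}

\begin{remark}[Real-valued variables]
The proof also covers the extension to real variables mentioned in~\cite{HFCG},
where the program, $\eta$ and the scheduler are taken to be measurable. One
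conditions on the $\sigma$-algebra generated by $s_0,\dots,s_n$ in place of $h$,
and takes the countable union over $n$ in place of $h$.
\end{remark}

The rest of the paper is not needed for Theorem~\ref{thm:main}. We first note
that the computation does not require $\eta$ to fall at every step.

\begin{proposition}\label{prop:weak}
Theorem~\ref{thm:main} remains true if \textup{(B)} and \textup{(W)} are kept,
\textup{(D)} is required only at entries, and there is a constant $\kappa>0$
such that every step in Definition~\ref{def:dsm} satisfies
$\E(\Delta)\le-\kappa\,\E(\Delta^2)$.
\end{proposition}

\begin{proof}
Define $V_n$ and $U=\lambda\Delta$ as before, now with
$\lambda:=\min\{1/d,\kappa/2\}$. Then $|U|\le1$ and
\[
\E(1+U+U^2\mid h)\le1+\tfrac{\lambda}{2}\,\E(\Delta\mid h).
\]
The right side is always at most $1$. At an entry it is at most
$1-\lambda\epsilon/2$, and there $V_n\ge1$. So the first inequality
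of~\eqref{eq:step} gives
\[
\E(V_{n+1})\le\E(V_n)-\tfrac{\lambda\epsilon}{2}\,\Prob(s_n\text{ is an entry}).
\]
Summing over $n$ gives $\E(N)\le2V_0/(\lambda\epsilon)$. The rest of the proof
is unchanged.
\end{proof}

Every DSM-map satisfies this condition with $\kappa=\epsilon/d^2$. The next
example shows that the condition covers more programs than DSM-maps do.

\begin{example}
Let $r$ be a fresh uniform sample from $\{-1,1\}$ at each use, and consider
\[
\mathbf{while}\ x\ge1\kw{do} z:=1;\kw{while}z\ge1\kw{do}z:=z+r\ \mathbf{od};\
x:=x-1\ \mathbf{od}.
\]
The inner loop is a symmetric random walk, which reaches $0$ a.s.\ but in
infinite expected time. Let $\eta$ be $x$ at $\lin$ and $x-1$ at all other
labels. Then $\Delta=-1$ on leaving $\lin$ and $\Delta=0$ otherwise, so
Proposition~\ref{prop:weak} applies with $\kappa=\epsilon=c=1$.

This loop has no DSM-map. Indeed, starting from $x=2$, a second entry occurs
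a.s., at a time $\tau$ with $\E(\tau)=\infty$. A DSM-map would give
$\Prob(\tau=n)\le\E(V_n)\le(1-\delta^2)^nV_0$, and hence $\E(\tau)<\infty$.
\end{example}

\section{The Counterexample to the FHV-rule}\label{sec:counter}

As formulated in~\cite[Section~6]{HFCG}, the FHV-rule asks for an a.s.\
terminating body and a function $R$ on valuations with four properties:
\begin{itemize}
\item no statement increases $R$ in expectation;
\item some statement executed in every iteration decreases $R$ in expectation
by at least a fixed $\epsilon>0$;
\item $R$ is bounded below at entries;
\item the expected absolute change of $R$ in one step is bounded.
\end{itemize}
The counterexample of~\cite{HFCG} is the following program, where $r$ is again
uniform on $\{-1,1\}$.
\[
\begin{array}{l}
\mathbf{while}\ x\ge1\kw{do}\\
\qquad z:=y;\\
\qquad \mathbf{while}\ z\ge0\kw{do}\\
\qquad\qquad \mathbf{if}\ x<2\kw{then}x:=x+r\kw{else}\mathbf{skip}\ \mathbf{fi};
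\quad z:=z-1\\
\qquad \mathbf{od};\\
\qquad y:=4y;\quad x:=x-1\\
\mathbf{od}
\end{array}
\]
Its body always terminates. The function $R=x$ never increases in expectation,
drops by $1$ at the last statement, is at least $1$ at entries, and changes by
at most $1$ per step. So the rule accepts the program. To show that the program
can run forever, we use a moment proof of a classical estimate.

\begin{lemma}\label{lem:walk}
Let $D_n$ be a symmetric $\pm1$ random walk with $D_0=1$, absorbed at $0$. Then
$p_n:=\Prob(D_n>0)\le\sqrt{3/n}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Given $D_n$, the expected increments of $D_n$, $D_n^2$ and $D_n^3$ are $0$,
$\mathbf{1}_{D_n>0}$ and $3D_n$, respectively. As $p_n$ is non-increasing,
\[
\E(D_n)=1,\qquad \E(D_n^2)=1+\sum_{k<n}p_k\ge1+np_n,\qquad \E(D_n^3)=1+3n.
\]
Since $D_n\ge0$, the Cauchy--Schwarz inequality gives
$(\E(D_n^2))^2\le\E(D_n)\,\E(D_n^3)$. Thus $(1+np_n)^2\le1+3n$, and so
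$n^2p_n^2\le3n$.
\end{proof}

\begin{theorem}[Unsoundness of the FHV-rule~\cite{HFCG}]
Started from $x=1$ and $y=y_0\ge13$, the program above terminates with
probability at most $\sqrt{12/y_0}<1$. Hence the FHV-rule is unsound.
\end{theorem}

\begin{proof}
Number the outer iterations by $i=0,1,\dots$. If iteration $i$ starts with
$x=1$, then $2-x$ performs $4^iy_0+1$ steps of the walk in
Lemma~\ref{lem:walk}. If the walk is absorbed, the next iteration again starts
with $x=1$. Termination therefore requires a first iteration in which the walk
is not absorbed. Consequently
\[
\Prob(T<\infty)\le\sum_{i\ge0}\sqrt{\frac{3}{4^iy_0}}=\sqrt{\frac{12}{y_0}}.
\qedhere
\]
\end{proof}

\section{Related Works}

\paragraph{Comparison with~\cite{HFCG}.}
DSM-maps, the counterexample program, and the soundness and unsoundness theorems
are due to Huang et al. Theirs is the only earlier proof of
Theorem~\ref{thm:main} that we know of. The final step of our proof, from
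finitely many iterations to termination, is also theirs, and we have only
written it out. Concentration bounds were used in a similar way for repulsing
supermartingales in~\cite{CNZ}.

\paragraph{Exponential potentials.}
A one-step estimate of the form~\eqref{eq:step} is the starting point of
Hajek's bounds on hitting and occupation times~\cite{Hajek}. In program
analysis, the closest works are those of Wang et al. In~\cite{WangAssert},
exponential bounds on assertion violation are obtained from repulsing
supermartingales through Hoeffding's lemma and a fixed-point theorem.
In~\cite{WangConc}, exponential supermartingales give tail bounds for unnested
loops. There, a.s.\ termination is a hypothesis and the underlying map is
bounded below. Neither is available in the setting of Theorem~\ref{thm:main}.

\paragraph{Non-negative certificates.}
Agrawal, Chatterjee and Novotn\'y~\cite{ACN} gave a sound compositional rule
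based on non-negative supermartingales. The telescoping step in
Proposition~\ref{prop:weak} is the standard principle behind such certificates,
and also behind Streett supermartingales~\cite{AGR}. Our proof shows that every
DSM-map yields a non-negative function that never increases in expectation and
drops by a fixed amount at entries. Other relaxations of non-negativity are
studied in~\cite{TZWL,TQZ}.

\paragraph{Random-walk estimates.}
The order $n^{-1/2}$ in Lemma~\ref{lem:walk} is classical, as are the moment
identities used in its proof. Supermartingale proofs of tail bounds of this
order for programs appear in~\cite{HFC}.

\section{Conclusion}

We derived the soundness of DSM-maps from a one-step inequality for an
exponential potential, whose sum along the run bounds the number of iterations.
The same inequality allows a weaker decrease condition inside the loop body.
That condition is quadratic in $\eta$, and we have not examined whether maps
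satisfying it can be synthesized as efficiently as linear DSM-maps.

\end{document}
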